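# One Conflict Is Enough: Lower Bounds and a Trichotomy for Instructional Sequencing with Nonlinear Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

If dropping $k$ of a curriculum's transfer preferences makes all the others satisfiable, is the best teaching order easy to find for small $k$? Han et al. proved fixed-parameter tractability (FPT) in $k$ for uniform affine costs and left nonlinear monotone transfer open. We show that their result does not extend unless P = NP. For **every** fixed strictly increasing response curve, including the logistic, optimal sequencing is NP-hard at $k=1$, with no prerequisites, unit attempt costs and binary transfer. We then locate the boundary. With unit attempt costs and prerequisites allowed, every finite library of monotone rational cost tables gives a problem that is FPT, W[1]-complete or W[P]-complete in $k$. The case depends only on whether one transfer source can make another useless, and on whether this can be mutual. For monotone costs with any number of sources, the problem is FPT in $k+\rho$ when the loss per missed source varies by a factor of at most $\rho$. Under the Exponential Time Hypothesis (ETH), exponential dependence on $\rho$ is necessary.

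## 1 Introduction

How much does a single conflict among teaching preferences cost a planner? Han, Chen, Jiang, Shi and Stevens [1] reduce instructional sequencing to ordering the concepts of a prerequisite DAG, where a concept becomes cheaper once its transfer sources are mastered. If prerequisites and transfer arcs together form an acyclic graph, a topological order is optimal. Otherwise, let $k$ be the least number of transfer arcs that must be deleted to make the graph acyclic. Theorem 4 of [1] gives an algorithm that is FPT in $k$, provided that every satisfied arc saves exactly the same amount.

That assumption excludes the logistic model of the constructed experiments in [1], and the authors ask whether it can be removed. Three questions arise: whether any fixed response curve is tractable, how much nonlinearity an algorithm can tolerate, and which interactions between sources cause hardness.

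No fixed nonconstant response curve is tractable unless FPT = W[P] (Corollary 1). Every strictly increasing one is NP-hard already at $k=1$ (Theorem 1). Nonlinearity is nevertheless harmless if the loss per missed source stays within a bounded ratio (Theorem 2). This strictly generalizes the affine theorem.

For finite libraries of monotone tables with unit attempt costs, we obtain a complete classification (Theorem 3). All three of its cases occur with one curve and two sources per concept. Let the success probability be $\frac12+\frac14\min(z,2)$, where $z$ is the total weight of the mastered sources.

| Weights of sources $x,y$ | Cost given $\varnothing,\ \{x\},\ \{y\},\ \{x,y\}$ | Complexity in $k$ |
|---|---|---|
| $1,1$ | $2,\ 4/3,\ 4/3,\ 1$ | FPT |
| $1,2$ | $2,\ 4/3,\ 1,\ 1$ | W[1]-complete |
| $2,2$ | $2,\ 1,\ 1,\ 1$ | W[P]-complete |

Finally, when attempt costs are arbitrary, we determine for every finite library the least $k$ at which NP-hardness begins (Theorem 4). Section 4 states the results, and the supplementary material proves them.

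## 2 Related Work

### 2.1 Orderings with Local Costs

The model, the parameter and the open question come from [1]. The closest earlier lower bound is due to Ordyniak and Szeider [2]. They show that Bayesian network structure learning, also an ordering problem with local scores, is NP-hard when the digraph of potential parents is one node away from acyclic. Their reduction chooses its own scores. Theorem 1 holds at distance one arc for every prescribed strictly increasing curve.

Borsik and Madarasi [3] classify the problem of ordering an undirected graph to minimize a fixed convex function of the left-degrees. They also prove an ETH bound and shift degrees by padding, as we do. Their setting corresponds to symmetric transfer, where $k$ is the number of edges. Threshold activation, which resembles our W[P]-hard case, is studied as Target Set Selection [4].

### 2.2 Feedback Sets and Flow Augmentation

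Directed feedback arc set is FPT [5]. Kim, Kratsch, Pilipczuk and Wahlström [6] introduced directed flow augmentation and used it to handle additive weights. Osipov, Pilipczuk and Wahlström [7] classify the corresponding problems over the point algebra.

Our algorithm uses the reduction to skew cuts from [5]. Its layering and filtering follow the treatment of bundled cuts in [6]. The additional step is to allow an arbitrary monotone cost on the set of deleted arcs entering a vertex. Our W[1] membership proof describes small separators by pairwise constraints, an idea used by Hatzel et al. [8].

### 2.3 Cuts with General Costs

Submodularity is a familiar boundary for cut problems with general local costs [9], and it reappears in Theorem 4(a). Theorem 4(b) is a short consequence of the hardness of skew multicut in DAGs [10].

## 3 Model and Deletion Form

We start from the deterministic problem of [1], in which learning $v$ in state $s$ costs $c(v,s)=T_v/p(v,s)$. Let $R$ be the set of $m$ unmastered concepts. An *ordering* is a permutation of $R$ that respects the prerequisites.

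**Definition 1 (Sources and loss).** Each $v\in R$ has a set $N_v\subseteq R\setminus\{v\}$ of *sources*, none a prerequisite descendant of $v$. Its cost is $c(v,s)=f_v(s\cap N_v)$, where $f_v$ is positive and nonincreasing under inclusion. Its *loss* on missing $M\subseteq N_v$ is
$$\ell_v(M)=f_v(N_v\setminus M)-f_v(N_v).$$

The cost of an ordering is the constant $\sum_v f_v(N_v)$ plus its total loss.

The *joint graph* $D$ has a *hard* arc for each prerequisite edge and a *soft* arc $(u,v)$ for each $u\in N_v$. A *feedback set* is a set $F$ of soft arcs with $D-F$ acyclic, and $k$ is the least size of one. For pairwise transfer, $D$ is the residual joint graph of [1] and $k$ is the parameter defined there. Put
$$\operatorname{cost}(F)=\sum_v\ell_v(\{u:(u,v)\in F\}).$$

**Lemma 1 (Deletion form).** *The minimum loss equals the minimum cost of a feedback set. Every topological order of $D-F$ has loss at most $\operatorname{cost}(F)$.*

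*Proof.* The backward arcs of an ordering form a feedback set whose cost is the ordering's loss. The backward arcs of a topological order of $D-F$ lie in $F$, and losses are monotone. ∎

**Definition 2 (Curves).** For a nondecreasing $\varphi:\{0,1,\dots\}\to(0,1]$, a *$\varphi$-instance* has empty initial state, $T_v=1$ and $p(v,s)=\varphi(|s\cap N_v|)$.

**Definition 3 (Libraries).** A *table* is a nonincreasing function $f:2^{[d]}\to\mathbb Q_{\ge1}$, and a *library* $\Gamma$ is a finite set of tables. In a *$\Gamma$-instance*, $T_v=1$ and each concept takes its cost from a table of $\Gamma$. Each slot of that table is empty, holds an initially mastered concept, or holds a source. Distinct slots hold distinct concepts.

The problem $\mathrm{Seq}(\Gamma)$ asks whether a $\Gamma$-instance has an ordering of cost at most a given threshold. Its parameter is $k$, formally an upper bound on $k$ supplied with the input.

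## 4 Computational Complexity near Acyclicity

**Hardness at distance one.** The polynomial case $k=0$ is already the limit for strictly increasing curves.

**Theorem 1 (One conflict).** *Fix any strictly increasing $\varphi$. Finding an optimal ordering of a $\varphi$-instance with no prerequisite edges and $k=1$ is NP-hard under Turing reductions. Under ETH it cannot be done in time $2^{o(m)}$. If $\varphi(j)$ is rational and computable in time polynomial in $j$, the decision version is NP-complete.*

*Proof sketch.* Costs are positive, so the savings from successive sources are summable. At the first very small saving, the cost curve is strictly convex. Concepts operating at that point encode the edges of a Vertex Cover instance. Concepts with few sources have much larger savings and act as hard constraints. All cycles pass through one arc.

The theorem covers the logistic curve $\varphi(j)=(1+2^{-j})^{-1}$, whose values are all at least $1/2$. The $2^m m^{O(1)}$ dynamic program is therefore optimal under ETH, up to the constant in the exponent, even at $k=1$.

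**Bounded distortion.** The preceding reduction needs savings of very different sizes. An instance has *distortion at most $\rho$* if, for some $\delta>0$,
$$\delta|M|\le \ell_v(M)\le\rho\delta|M|\qquad\text{for all }v\text{ and }M\subseteq N_v .$$

**Theorem 2 (Bounded distortion).** *Suppose the $f_v$ are rational and can be evaluated in polynomial time. Given an instance $I$ and a bound $\rho$ on its distortion, an optimal ordering can be found in time $2^{(k\rho)^{O(1)}}|I|^{O(1)}$. Under ETH, time $2^{o(\rho)}|I|^{O(1)}$ is impossible even for $k=1$.*

*Proof sketch.* An optimal feedback set has at most $\rho k$ arcs. Flow augmentation turns it into a minimum cut of a layered network. On each flow path, the head of the cut arc determines the arc. The nonlinear loss can therefore be charged to the head, and one weighted minimum cut finds the optimum.

The affine theorem of [1] is the case $\rho=1$. The linear-probability model $p(v,s)=\frac12+\frac{|s\cap N_v|}{2m}$ with unit attempt costs has $\rho\le4$, whatever the number of sources.

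**A trichotomy for finite libraries.** Write $S+x$ for $S\cup\{x\}$. For distinct slots $x,y\notin S$ of a table $f$, say that *$y$ masks $x$ at $S$* if
$$f(S+x)<f(S)\quad\text{and}\quad f(S+x+y)=f(S+y).$$
The masking is *mutual* if $x$ also masks $y$ at $S$.

**Theorem 3 (Trichotomy).** *For every library $\Gamma$, the problem $\mathrm{Seq}(\Gamma)$ is*

1. *FPT if no table has a masking;*
2. *W[1]-complete if some table has a masking but none has a mutual masking;*
3. *W[P]-complete if some table has a mutual masking.*

*Proof sketch.* Without masking, the distortion is bounded once irrelevant sources are removed. A masking lets the point at which a cycle is broken determine which further concepts are needed, and this encodes Clique. A mutual masking is an OR gate, while prerequisites provide AND gates. Without mutual masking, a solution is described by boundedly many small separators. Flow augmentation makes these checkable by table lookup, which gives membership in W[1].

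**Corollary 1 (No tractable curve).** *Fix any nonconstant nondecreasing $\varphi$. Unless FPT = W[P], no algorithm finds optimal orderings of $\varphi$-instances, with prerequisites allowed, in FPT time in $k$.*

This is consistent with the affine theorem. A decreasing affine cost cannot stay positive on all nonnegative integers, so it does not come from a fixed curve.

**Unequal attempt costs.** A *weighted* $\Gamma$-instance multiplies each concept's table by a rational $T_v>0$. A table is *submodular* if $f(S+x)+f(S+y)\ge f(S)+f(S+x+y)$ for all $S$ and distinct $x,y\notin S$. For costs, this means that a source never saves less when more is known.

**Theorem 4 (Onset of hardness).** *Let $\Gamma$ contain a nonconstant table, and consider the decision problem for weighted $\Gamma$-instances.*

*(a) For $k\le1$, it is polynomial if every table is submodular, and NP-complete otherwise.*

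*(b) For $k\le2$, it is NP-complete, even if every concept has at most one source.*

*Proof sketch.* At $k=1$, the planner only chooses which concepts precede the head of the conflicting arc. This is a cut problem with the tables as local costs. At $k=2$, two nested cuts encode skew multicut.

A cost with one source is affine, so part (b) shows that the affine theorem also needs its common slope, unless P = NP.

## 5 Conclusion

Under standard complexity assumptions, small distance to acyclicity does not make nonlinear sequencing tractable. It does so when the distortion is bounded. For finite libraries with unit attempt costs, it does so exactly when no source can mask another.

These are worst-case statements about monotone transfer. The hardness proofs for Theorems 3 and 4 use prerequisite edges, and we do not classify libraries without them. The best exponential dependence on $k$ and $\rho$ in Theorem 2 remains open.

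# Supplementary Material

## A Cited Tools

Networks have terminals $\mathsf s,\mathsf t$ and arcs of unit or infinite capacity. A *cut* is a set of unit arcs meeting every $\mathsf s$–$\mathsf t$ path.

**Feedback sets [5].** Directed feedback arc set is solvable in time $2^{O(k\log k)}n^{O(1)}$. When testing whether $k\le j$, replace each hard arc by $j+1$ parallel paths. We can thus compute a smallest feedback set of $D$. In Sections C and D, $X$ denotes its set of heads, so $|X|\le k$ and $D-X$ is acyclic.

**Flow augmentation [6, Theorem 1.2].** Given an $n$-vertex network $H$ and an integer $h$, one can compute in time $2^{O(h^4\log h)}n^{O(1)}$ a family of sets $A$ of infinite arcs with the following property. Every inclusion-minimal cut of $H$ with at most $h$ arcs is a minimum cut of $H+A$ for some $A$ in the family.

**Color coding [6, Theorem 2.3].** Given finite sets $U,C$ and an integer $h$, one can compute in time $2^{O(h\log|C|)}|U|^{O(1)}$ a family of maps $U\to C$ such that every partial map on at most $h$ elements extends to one of them.

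**Machine characterizations [11, 12].** A problem is in W[P] if a nondeterministic FPT algorithm decides it with $F(k)\log n$ guessed bits, for some computable $F$. It is in W[1] if a nondeterministic RAM decides it in FPT time, with FPT-bounded numbers and addresses, and guesses numbers only during its last $F(k)$ steps.

We also use an elementary fact. Write a maximum flow of finite value $\lambda$ as simple paths $P_1,\dots,P_\lambda$ that share no unit arc. A vertex of $P_a$ is *before* an arc of $P_a$ if it is the tail or lies earlier, and *after* it otherwise.

> $(\ast)$ A cut with $\lambda$ arcs has exactly one arc on each $P_a$. Once the cut is deleted, the vertices before that arc are reachable from $\mathsf s$, and the vertices after it can reach $\mathsf t$.

## B Proof of Theorem 1: One Conflict

### B.1 Source Problem and Scales

Vertex Cover on $n$-vertex graphs of maximum degree three is NP-complete [13] and has no $2^{o(n)}$ algorithm under ETH [14, 15]. Let $(U,E)$ be such a graph without isolated vertices, and let $\mathrm{vc}$ be its vertex cover number. For $Y\subseteq U$, let $\mathrm{unc}(Y)$ count the edges with no endpoint in $Y$.

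Put $g=1/\varphi$ and $\delta_j=g(j-1)-g(j)>0$. A concept with $j$ sources loses $\delta_j$ on missing one source and $\delta_j+\delta_{j-1}$ on missing two. Let $\eta=\min(\delta_1,\dots,\delta_4)$, and let $d$ be the least index with $\delta_d<\eta/(4n)$. Since $\sum_j\delta_j\le g(0)$, this index exists and
$$5\le d\le 1+4n\,g(0)/\eta=O(n).$$
Set $\alpha=\delta_d$ and $\beta=\delta_{d-1}$. Minimality of $d$ gives $\beta>\alpha$. Put $\tau=\min(\beta-\alpha,\alpha)>0$.

### B.2 Construction

Enumerate $E=\{e_1,\dots,e_{|E|}\}$ and create the following concepts.

- A *pool* of $d-1$ concepts without sources.
- For each edge, an *edge concept* whose sources are its two endpoints and $d-2$ pool concepts.
- *Collectors* $c_1,\dots,c_{|E|}$, where $c_1$ has source $e_1$, and $c_j$ has sources $c_{j-1}$ and $e_j$ for $j>1$.
- A concept $z$ with the single source $c_{|E|}$.
- For each $u\in U$, a *vertex concept* whose sources are its own private *tolls*.

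An *$\alpha$-toll* has as sources $z$ and $d-1$ pool concepts. A *$\beta$-toll* has as sources $z$ and $d-2$ pool concepts. Missing only $z$ costs them $\alpha$ and $\beta$, respectively.

Vertex $u$ receives $\deg(u)-1$ $\alpha$-tolls. It also receives one $\beta$-toll if $\beta\le2\alpha$, and two more $\alpha$-tolls otherwise. Thus $u$ has at most four tolls, and if they miss only $z$, their total loss is $\deg(u)\alpha+\tau$.

There are $O(n)$ concepts. The joint graph has a cycle, and deleting $(c_{|E|},z)$ makes it acyclic. Hence $k=1$.

### B.3 Correctness

For $Y\subseteq U$, consider the following ordering: the pool, the tolls of $Y$, the vertices of $Y$, the edge concepts, the collectors, $z$, the other tolls, the other vertices. Its loss is
$$
\begin{aligned}
\Phi(Y)&=\sum_{u\in Y}\bigl(\deg(u)\alpha+\tau\bigr)+\alpha\sum_{u\notin Y}\deg(u)+(\beta-\alpha)\,\mathrm{unc}(Y)\\
&=2|E|\alpha+\tau|Y|+(\beta-\alpha)\,\mathrm{unc}(Y).
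\end{aligned}
$$
The optimal loss is therefore at most $2|E|\alpha+\tau\cdot\mathrm{vc}\le4n\alpha<\eta$.

Take any optimal ordering. Vertex concepts, collectors and $z$ have at most four sources each. Missing one would cost at least $\eta$, so they miss none. In particular, every edge concept precedes $z$.

Let $Y$ be the set of vertex concepts preceding $z$. Their tolls precede them and hence miss $z$. Each edge concept misses its endpoints outside $Y$. By monotonicity, the loss is at least
$$\Phi(Y)\ge2|E|\alpha+\tau\bigl(|Y|+\mathrm{unc}(Y)\bigr)\ge2|E|\alpha+\tau\cdot\mathrm{vc}.$$
Equality must hold throughout. Adding to $Y$ one endpoint of each uncovered edge therefore gives a minimum vertex cover.

If $\varphi$ is rational and efficiently computable, we can compute $d$, $\alpha$ and $\tau$. This gives a many-one reduction, and an ordering is an NP certificate.

For arbitrary $\varphi$, try all $O(n)$ possible values of $d$ and both toll rules. Every resulting instance has $k=1$ and $O(n)$ concepts. Extract a vertex cover from each optimal ordering as above, and keep the smallest. This proves NP-hardness and the ETH bound. ∎

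## C Proof of Theorem 2: Bounded Distortion

Assume $k\ge1$, and fix a feedback set $F$ of minimum cost. Comparison with a smallest feedback set gives $\delta|F|\le\rho\delta k$, so $|F|\le\rho k$. Below, "guess" means that we try every possibility. We analyze the branch in which all guesses are correct.

### C.1 A Layered Network

Guess the order $x_1,\dots,x_q$ of $X$ in some topological order of $D-F$. Form $D'$ by splitting each $x_i$ into $x_i^-$, which keeps the entering arcs, and $x_i^+$, which keeps the leaving arcs.

The network $H$ contains $q$ copies of $D'$, with vertices $(w,i)$ for $1\le i\le q$. Copies of soft arcs have unit capacity, and copies of hard arcs are infinite. Add the infinite arcs
$$(w,i+1)\to(w,i),\qquad \mathsf s\to(x_i^+,i),\qquad (x_i^-,i)\to\mathsf t .$$
Let $\pi$ send each unit arc to its original soft arc.

The copies of a set $F'$ of soft arcs form a cut exactly when $D'-F'$ has no path from $x_i^+$ to $x_j^-$ with $j\le i$. This condition holds for $F$. It also implies that $D-F'$ is acyclic: every cycle meets $X$, and the indices cannot increase all the way around it. Consequently, **$\pi(Z')$ is a feedback set for every cut $Z'$.**

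Choose an inclusion-minimal cut $Z$ among the copies of $F$. Then $|Z|\le\rho k^2$, and $\pi(Z)\subseteq F$ is also an optimal feedback set. We may thus assume $F=\pi(Z)$.

Using flow augmentation, guess $A$ so that $Z$ is a minimum cut of $H^+=H+A$. Compute flow paths $P_1,\dots,P_\lambda$, where $\lambda=|Z|$.

### C.2 Candidates

For each $a\in[\lambda]$, guess the layer $i_a$ of the arc of $Z$ on $P_a$. Guess also the partition $\mathcal J$ of $[\lambda]$ that groups indices whose arcs enter copies of the same concept. Let $v_J$ be that concept for $J\in\mathcal J$. These concepts are distinct, so color coding lets us guess a map $\chi:R\to\mathcal J$ with $\chi(v_J)=J$ for all $J$.

Write $v^a$ for $(v,i_a)$, or for $(v^-,i_a)$ if $v\in X$. Call $v$ a *candidate for $J$* if $\chi(v)=J$ and, for every $a\in J$, the path $P_a$ enters $v^a$ through a unit arc. This arc is unique because $P_a$ is simple. Denote it by $e_a(v)$, and put
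$$W(v)=\ell_v\bigl(\{\text{tail of }\pi(e_a(v)):a\in J\}\bigr).$$
Each $v_J$ is a candidate, and $\sum_JW(v_J)=\operatorname{cost}(F)$.

Now simultaneously discard every candidate $v$ for $J$ that satisfies the following condition. For some other candidate $u$ for $J$ and some $a,b\in J$ with $i_a\ge i_b$,
$$u^a\text{ precedes }v^a\text{ on }P_a\quad\text{and}\quad u^b\text{ follows }v^b\text{ on }P_b .$$

**Lemma 2.** *No $v_J$ is discarded. The surviving candidates for $J$ occur in the same order on all paths $P_a$ with $a\in J$.*

*Proof.* Suppose $v_J$ is discarded because of $u,a,b$. By $(\ast)$, in $H^+-Z$ the vertex $u^a$ is reachable from $\mathsf s$, and $u^b$ reaches $\mathsf t$. Since $i_a\ge i_b$, a possibly empty path of infinite arcs leads from $u^a$ to $u^b$. This contradicts that $Z$ is a cut.

If two candidates occur in opposite orders on two paths, name the paths $P_a,P_b$ so that $i_a\ge i_b$. The candidate that comes later on $P_a$ is discarded. ∎

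### C.3 One Weighted Cut

For each surviving candidate $v$ for $J$ and all $a,b\in J$, add an infinite arc $v^a\to v^b$. By $(\ast)$ and Lemma 2, $v^a$ is reachable from $\mathsf s$ in $H^+-Z$ exactly when $v$ precedes $v_J$ in the common order. This does not depend on $a$. No new arc leaves the reachable set, so $Z$ remains a cut.

Let $\Lambda=1+\sum_vW(v)$, summing over the survivors. Give each arc $e_a(v)$ of a survivor for $J$ the capacity $\Lambda+W(v)/|J|$. Make all other arcs infinite, and compute a cut $Z'$ of minimum capacity.

The capacity of $Z$ is $\lambda\Lambda+\operatorname{cost}(F)<(\lambda+1)\Lambda$. Hence $Z'$ has at most $\lambda$ arcs. It is a cut of $H^+$, so it has exactly one arc on each flow path.

Suppose $Z'$ contains $e_a(u)$ and $e_b(v)$, where $a,b\in J$ and $u$ precedes $v$. By $(\ast)$, $u^b$ is reachable from $\mathsf s$ and $u^a$ reaches $\mathsf t$. The arc $u^b\to u^a$ then gives a contradiction.

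Thus $Z'$ selects one candidate $v'_J$ for each $J$. These candidates have different colors, so they are distinct concepts. Comparing the capacities of $Z'$ and $Z$ gives
$$\operatorname{cost}(\pi(Z'))=\sum_JW(v'_J)\le\operatorname{cost}(F).$$

Abandon any branch with flow value above $\rho k^2$ or with no finite cut. Every other branch yields a feedback set. Keep the cheapest and apply Lemma 1. There are $2^{(k\rho)^{O(1)}}|I|^{O(1)}$ branches, each taking polynomial time.

### C.4 The Lower Bound

Apply Section B to $g(j)=1+2^{-j}$. Here $\eta=1/16$ and $\alpha=\beta/2\ge1/(128n)$. Every concept has at most $d$ sources, so each missed source adds between $\alpha$ and $1/2$ to the loss. The distortion is at most $64n$. An algorithm with running time $2^{o(\rho)}|I|^{O(1)}$ would therefore refute ETH. ∎

## D Proof of Theorem 3: Trichotomy

The theorem is trivial if all tables are constant. Otherwise, let $d$ be the largest arity. Let $\delta$ and $\Delta$ be the smallest and largest positive differences between entries of one table.

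Deleting $k$ arcs affects at most $k$ concepts, so the optimal loss is at most $k\Delta$. An optimal ordering therefore has at most $K=\lfloor k\Delta/\delta\rfloor$ concepts with positive loss.

### D.1 No Masking

Remove from each $N_v$ the sources on which $f_v$ does not depend. This does not increase $k$.

Every remaining source $u$ satisfies $f_v(S+u)<f_v(S)$ for some $S$. Add the other sources to $S$ one at a time. Since none masks $u$, the inequality stays strict, and so $\ell_v(\{u\})\ge\delta$. It follows that
$$(\delta/d)|M|\le\ell_v(M)\le\Delta|M|\qquad\text{for all }M\subseteq N_v.$$
Theorem 2 applies with the constant $\rho=d\Delta/\delta$.

### D.2 Hardness Gadgets

Suppose $y$ masks $x$ at $S$ in a table $f$. Put
$$\alpha=f(S+x)-f(S+x+y)\ge0,\qquad\beta=f(S)-f(S+x)>0 .$$
If the masking is mutual, then $\alpha=0$. Fill the slots of $S$ with initially mastered concepts, and leave all unused slots empty. This gives three kinds of concept.

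- A *constant* concept has no source and no loss.
- A *unary* concept has a source in slot $x$ and loses $\beta$ on missing it.
- A *binary* concept has sources in slots $x$ and $y$. It loses nothing if the $y$-source precedes it. It loses $\alpha$ on missing only the $y$-source, and $\alpha+\beta$ on missing both.

Given a set $U$ and an integer $r$, the *frame* consists of:

- a constant concept $z$;
- unary concepts $z_1,\dots,z_{r+1}$, each with source $z$;
- a constant concept $z'$ with prerequisites $z_1,\dots,z_{r+1}$;
- for each $u\in U$, a unary *choice* concept with source $z'$.

**Lemma 3.** *If the frame's total loss is at most $r\beta$, then at most $r$ choice concepts precede $z$.*

*Proof.* Some $z_i$ has zero loss and so follows $z$. Hence $z'$ follows $z$, and every choice concept before $z$ loses $\beta$. ∎

### D.3 W[1]-Hardness

We reduce from Multicolored Clique, which is W[1]-hard [16]. The input graph has vertex set $U$, partitioned into $r\ge2$ classes. We may assume that every two classes are joined by an edge.

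Start with the frame. For each edge $e$, add a constant concept $b_e$ whose prerequisites are the endpoints of $e$.

For each pair of classes, add $r+1$ *rings*. A ring contains two binary concepts for every edge $e$ between the two classes, arranged in any cyclic order. The $x$-source of such a concept is $b_e$, and its $y$-source is its predecessor on the ring. Make all ring concepts prerequisites of $z$.

There are $Q=(r+1)\binom r2$ rings. Deleting one arc from each ring and all arcs $(z,z_i)$ leaves an acyclic graph, so $k\le Q+r+1$. We claim that a multicolored clique exists exactly when some ordering has loss at most $Q\alpha+r\beta$.

Given a clique, first list its vertices and then the concepts $b_e$ of its edges. Traverse each ring starting at a concept of a clique edge. Finish with $z$, the $z_i$, $z'$, the other choices and the other $b_e$. The clique vertices lose $\beta$ each, the first concept of each ring loses $\alpha$, and nothing else loses anything.

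Conversely, take an ordering within the budget. The first concept of every ring misses its $y$-source and loses at least $\alpha$. The frame therefore loses at most $r\beta$, and at most $r$ of these first concepts also miss their $x$-source.

Every pair of classes thus has a ring whose first concept follows its $b_e$. Both endpoints of this edge $e$ precede $z$. By Lemma 3, at most $r$ vertices precede $z$. They span an edge between every two classes, so they form a multicolored clique.

### D.4 W[P]-Completeness

*Hardness.* Suppose the masking is mutual. A binary concept now loses $\beta$ if it misses both sources, and nothing otherwise.

It is W[P]-hard to decide whether a monotone circuit has a satisfying assignment with at most $r$ true inputs [12, 17]. Assume that each gate has two distinct predecessors. Use the frame with one choice concept per input.

Represent an AND gate by a constant concept whose prerequisites are its two predecessors. Represent an OR gate by a constant concept whose prerequisites are $r+1$ new binary concepts, each having the two predecessors as sources. Make the output a prerequisite of $z$. Deleting the arcs $(z,z_i)$ shows that $k\le r+1$.

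Given a satisfying assignment with at most $r$ true inputs, list those inputs. Then list the true gates in topological order, each OR gate directly after its binary concepts. Continue with $z$, the $z_i$, $z'$, the false inputs, and the false gates in the same manner. The loss is at most $r\beta$.

Conversely, take an ordering of loss at most $r\beta$. Set to true the inputs preceding $z$, of which there are at most $r$ by Lemma 3. Every AND gate follows both its predecessors. Every OR gate follows at least one, because one of its $r+1$ binary concepts has zero loss. By induction, every gate preceding $z$ is true, including the output.

*Membership.* Guess at most $K$ concepts and a set $M_v\subseteq N_v$ for each, using $O(K\log m)$ bits. Give these concepts the allowance $\ell_v(M_v)$, and give all others the allowance zero. Check that the total allowance is within the budget.

Repeatedly append any concept whose prerequisites are mastered and whose current loss is within its allowance. If some ordering meets all allowances, its first unplaced concept can always be appended, by monotonicity. The procedure therefore finishes exactly when such an ordering exists.

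### D.5 Membership in W[1]

Assume there is no mutual masking. Call $u\in N_v$ *essential* if $\ell_v(\{u\})>0$.

**Lemma 4.** *$\ell_v(M)>0$ exactly when $M$ contains an essential source.*

*Proof.* One direction is monotonicity. For the other, it suffices to show that every inclusion-minimal $M$ of positive loss is a singleton. If $M$ contained distinct $x,y$, then $S=N_v\setminus M$ would satisfy
$$f_v(S)>f_v(S+x)=f_v(S+y)=f_v(S+x+y).$$
This is a mutual masking. ∎

Let $D^*$ consist of the hard arcs and the soft arcs from essential sources. For every $v$ and $M\subseteq N_v$, add a sink $t_{v,M}$. It receives arcs from the prerequisites of $v$ and from $N_v\setminus M$.

A *certificate* is a list of distinct concepts $a_1,\dots,a_h$ that includes $X$ and has $h\le K+k$, together with sets $M_i\subseteq N_{a_i}$. Writing $Y_i=\{a_1,\dots,a_i\}$, we require:

> $(\dagger)$ For all $i\le j$, every path in $D^*$ from $a_j$ to $t_{a_i,M_i}$ meets $Y_{i-1}$.

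Its *value* is $\sum_i\ell_{a_i}(M_i)$.

**Lemma 5.** *The minimum loss equals the minimum value of a certificate.*

*Proof.* Given an optimal ordering, list $X$ and the concepts of positive loss in their order of appearance. Let $M_i$ be the set of sources missed by $a_i$. The value equals the loss.

Consider a path from $a_j$ to $t_{a_i,M_i}$ with $j\ge i$. Its first concept does not precede $a_i$, but its last concept does. It therefore has a backward arc whose head precedes $a_i$. This arc is soft and essential, so its head has positive loss and lies in $Y_{i-1}$. This proves $(\dagger)$.

Conversely, take a certificate. Let $S_i$ be the set of concepts not reachable from $\{a_i,\dots,a_h\}$ in $D^*-Y_{i-1}$, including the members of $Y_{i-1}$. Then
$$S_1\subseteq\dots\subseteq S_{h+1}=R,$$
and the listed concepts in $S_i$ are exactly those of $Y_{i-1}$.

An unlisted concept in $S_i$ has all its in-neighbors in $D^*$ inside $S_i$, since otherwise it would be reachable. By $(\dagger)$, the prerequisites of $a_i$ and the set $N_{a_i}\setminus M_i$ also lie in $S_i$.

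List $S_1$, then $a_1$, then the rest of $S_2$, then $a_2$, and so on. Sort each block of unlisted concepts topologically, which is possible because it avoids $X$. The result respects all prerequisites. Unlisted concepts have zero loss by Lemma 4, and $a_i$ loses at most $\ell_{a_i}(M_i)$. ∎

It remains to check $(\dagger)$ in a number of steps that depends only on $k$.

**Lemma 6.** *Given a digraph and an integer $h$, preprocessing in FPT time allows the following. For distinct vertices $a,b$ and a set $Y$ of at most $h$ other vertices, a nondeterministic RAM can verify in $h^{O(1)}$ steps that $Y$ meets every $a$–$b$ path.*

*Proof.* Split each vertex into an entrance and an exit joined by a unit arc, and make the original arcs infinite. For each pair $(a,b)$, let $\mathsf s$ be the exit of $a$ and $\mathsf t$ the entrance of $b$. If there is no $\mathsf s$–$\mathsf t$ path, record this.

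Otherwise, apply flow augmentation. For each resulting network with flow value $\lambda\le h$, store flow paths $P_1,\dots,P_\lambda$. The set $Y$ separates $a$ from $b$ exactly when, in one of these networks, some of its unit arcs $e_1\in P_1,\dots,e_\lambda\in P_\lambda$ form a cut. The forward direction follows by augmenting for a minimal cut among the arcs of $Y$. The converse holds because augmentation only adds arcs.

Call a path *free* if it uses no unit arc of the flow, allowing length zero. We claim that $e_1,\dots,e_\lambda$ form a cut exactly when, for all $i,j$ including $i=j$, no free path leads from a vertex before $e_i$ on $P_i$ to a vertex after $e_j$ on $P_j$.

Necessity follows from $(\ast)$. For sufficiency, let $S$ contain every vertex reachable by a free path from a vertex before some $e_i$ on $P_i$. Then $\mathsf s\in S$ and $\mathsf t\notin S$. An arc leaving $S$ must be a unit arc of some $P_j$. Its tail is before $e_j$ and its head is after $e_j$, so it is $e_j$. This proves the claim.

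The condition involves only pairs of arcs, so we tabulate it during preprocessing. The verifier guesses the network and the arcs. It checks that they belong to $Y$ and to the correct flow paths, and then makes $\lambda^2$ table lookups. ∎

The algorithm first computes $X$, the loss tables and the tables of Lemma 6 for $D^*$. It accepts immediately if the loss budget is at least $k\Delta$. Otherwise it scales the losses by their common denominator and rounds down the scaled budget, which is then at most $O(k)$.

It now guesses a certificate and verifies its value and $(\dagger)$ in $k^{O(1)}$ steps. Lemma 5 gives correctness, and the machine characterization gives membership in W[1]. This completes the proof of Theorem 3. ∎

## E Proof of Corollary 1: No Tractable Curve

Let $g=1/\varphi$. Concepts with no sources and no prerequisites can be moved to the front without increasing the cost. They can therefore replace initially mastered concepts, and they do not change $k$.

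Suppose $g(j)>g(j+1)=g(j+2)$ for some $j$. Give $j$ such concepts as extra sources to every unary and binary concept in Section D.4. These concepts then behave as required there, with $\beta=g(j)-g(j+1)$. An optimal ordering decides the circuit problem, since we need only count its concepts of positive loss. An FPT algorithm would give FPT = W[P].

Otherwise, $g$ is constant up to some $j_0$ and strictly decreasing afterwards. Apply Theorem 1 to the curve $j\mapsto\varphi(j+j_0)$, and give every concept the same $j_0$ extra sources. An FPT algorithm would give P = NP, which also implies FPT = W[P]. ∎

## F Proof of Theorem 4: Onset of Hardness

Membership in NP is immediate. By fixing slots of a nonconstant table and choosing $T_v$, we obtain unary concepts with any prescribed positive rational loss. Constant concepts are also available.

### F.1 Submodular Tables at Distance One

If $k=0$, sort $D$ topologically. Otherwise, find a soft arc $(a,b)$ whose deletion makes $D$ acyclic.

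An ordering with $b$ before $a$ loses at least $\ell_b(\{a\})$. A topological order of $D-(a,b)$ loses at most that amount.

Now consider an ordering with $a$ before $b$, and let $S$ be the set of concepts preceding $b$. This set is closed under prerequisites, contains $a$ and omits $b$. The loss is at least
$$\Psi(S)=\sum_{v\in S}\ell_v(N_v\setminus S).$$
Conversely, any such $S$ attains $\Psi(S)$: list $S$ and then $R\setminus S$, each in a topological order of $D-(a,b)$.

The term of $\Psi$ belonging to $v$ is $\mathbf 1[v\in S]\,(f_v(S\cap N_v)-f_v(N_v))$. Its increment on adding $v$ is nonincreasing in $S$, by monotonicity of $f_v$. Its increment on adding a source is $\mathbf 1[v\in S]$ times a quantity that is nonpositive and, by submodularity, nonincreasing in $S$. Hence $\Psi$ is submodular.

The admissible sets are closed under union and intersection and are described by the prerequisite graph. A submodular function can be minimized over such a family in polynomial time [18]. Return the better of the two orderings.

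### F.2 Other Tables at Distance One

Suppose some table has
$$\tau=f(S)+f(S+x+y)-f(S+x)-f(S+y)>0.$$
Fixing its other slots gives a binary concept with losses $\alpha_x$ and $\alpha_y$ for one missed source, and $\alpha_x+\alpha_y+\tau$ for both.

Given a graph $(U,E)$, create one such concept for each edge, with the endpoints as sources. Let $a_u$ be the sum of the values $\alpha_x$ or $\alpha_y$ over all slots occupied by $u$.

Make each $u$ a unary concept with source $z'$ and loss $a_u+\tau$. Let $z$ be a constant concept whose prerequisites are all the edge concepts. Let $z'$ be unary, with source $z$ and loss greater than $\sum_u(a_u+\tau)$. Deleting $(z,z')$ shows that $k\le1$.

For $Y\subseteq U$, the ordering $Y,\ E,\ z,\ z',\ U\setminus Y$ has loss
$$\sum_ua_u+\tau\bigl(|Y|+\mathrm{unc}(Y)\bigr).$$
Taking $Y=U$ shows that every optimal ordering puts $z$ before $z'$. Such an ordering loses at least the displayed amount when $Y$ is the set of vertices preceding $z'$. The optimum is therefore $\sum_ua_u+\tau\cdot\mathrm{vc}$, which proves NP-hardness.

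### F.3 Distance Two

The following problem is NP-complete [10, Theorem 1.3]. Given a DAG with terminals $s_1,s_2,t_1,t_2$, can at most $h$ nonterminal vertices meet all paths from $s_1$ to $t_1$, from $s_1$ to $t_2$, and from $s_2$ to $t_2$?

Replace each terminal by $h+1$ nonterminal twins and attach a new terminal to them. We may thus assume that the terminals are distinct and nonadjacent, that no arc enters an $s_i$, and that no arc leaves a $t_i$.

Split each nonterminal $v$ into a constant concept $v^-$, which keeps the entering arcs, and a unary concept $v^+$, which keeps the leaving arcs. The concept $v^+$ has source $v^-$ and loss $1$. Make all original arcs prerequisites, and add the prerequisite $s_2\to t_1$. Let $t_i$ be constant, and let $s_i$ be unary with source $t_i$ and loss $h+1$. Deleting the two arcs $(t_i,s_i)$ shows that $k\le2$.

An ordering of loss at most $h$ places the terminals in the order $t_2,s_2,t_1,s_1$. Every path of the three specified types then contains a backward arc $(v^-,v^+)$. There are at most $h$ such arcs, so they give a solution.

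Conversely, delete the arcs $(v^-,v^+)$ of a solution. Neither $t_1$ nor $t_2$ is now reachable from $s_1$, so no cycle contains $s_1$. The only arc leaving $t_1$ enters $s_1$. Any remaining cycle would therefore consist of $(t_2,s_2)$ and a surviving path from $s_2$ to $t_2$, which does not exist. Lemma 1 gives an ordering of loss at most $h$. ∎
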